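# Near-Optimal Latency of Non-Convex Federated Learning on Every Edge Backhaul

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative federated edge learning replaces the cloud by a backhaul of edge servers in order to shorten training. However, for smooth local objectives, the least latency that a given backhaul permits is known only for special topologies. This paper characterizes it for every backhaul and all cluster sizes. We consider smooth non-convex objectives in unrestricted dimension, a target gradient norm no larger than the inter-cluster divergence, and a model in which propagation takes time while message size and local computation are free. The latency is governed by the *averaging radius*, a graph quantity computable by semidefinite programming. We prove a lower bound for all randomized algorithms and design a matching method, multi-range gradient tracking (MR-GT). With $n$ devices, the bounds agree up to a factor $O(\sqrt{\log\log n})$ and a constant rescaling of the target accuracy. On symmetric systems whose divergence is a large enough multiple of the target, the leading term is determined up to absolute constants. Neither the diameter, the spectral gap, nor the distances between sets of servers can replace the averaging radius.

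## 1 Introduction

Federated learning (FL) trains a shared model on data that stay on edge devices [2]. Aggregation in the cloud reaches all devices but is slow, while aggregation at one edge server is fast but reaches few. Zhang et al. [1] proposed cooperative federated edge learning (CFEL), in which each edge server handles one cluster of devices and exchanges models with its neighbors over a backhaul. They bounded the error of their algorithm, CE-FedAvg, in terms of the spectral gap $1-\zeta$ of the mixing matrix and the inter-cluster divergence $\epsilon$.

A guarantee for one algorithm leaves the main design questions open. How fast can *any* algorithm train on the backhaul that an operator owns? When is that faster than the cloud? What is gained by making the clusters more alike? Existing lower bounds do not answer these questions, because they either choose the graph or let individual objectives be arbitrarily non-smooth.

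We answer them through one quantity. Let $r(\beta)$ be the least range of a matrix that approximates global averaging with squared operator-norm error $\beta$, and let $\rho(\beta_0)=\sup_{\beta\ge\beta_0}\beta\,r(\beta)$. Suppose that the local objectives are $L$-smooth, the initial gap is $\Delta$, and the target gradient norm satisfies $\delta\le\epsilon$ and $8\delta^2\le L\Delta$. When only propagation is charged, the optimal dimension-free latency $\mathcal T^*$ satisfies

$$
c\Big[r(\beta_+)+\rho(\beta_+)\frac{L\Delta}{\delta^2}\Big]\le \mathcal T^*\le C\Big[r(\beta_-)+\Lambda\,\rho(\beta_-)\frac{L\Delta}{\delta^2}\Big]. \tag{1}
$$

Here $\beta_\pm$ are absolute multiples of $\delta^2/\epsilon^2$, and $\Lambda=\sqrt{\log\log(16+\min\{n,\epsilon/\delta\})}$.

Under these assumptions, our contributions are the following.

- We prove the lower bound in (1) on every backhaul, for all randomized algorithms. The hard instance divides each descent direction into shares, so that no small neighborhood can recover it.
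- We design MR-GT, which attains the upper bound in (1). Remote clusters forecast their gradients, and the forecast errors at different distances are nearly orthogonal.
- We remove the factor $\Lambda$ on symmetric systems. There the optimal latency does not depend on $\epsilon$, up to constants, over the whole range $C\delta\le\epsilon\le\sqrt{L\Delta}$.
- We construct backhauls on which the classical lower bound, based on two distant sets of servers, is loose by an arbitrarily large factor.

## 2 Related Works

**Table 1.** The network factor that multiplies $L\Delta/\delta^2$ for non-convex objectives.

| Work | Factor | Scope of the lower bound | Uses $\epsilon$ |
|---|---|---|---|
| CE-FedAvg [1] | $(1-\zeta)^{-1}\epsilon/\delta$ | none | yes |
| [9], [11] | $(1-\zeta)^{-1/2}$ | selected graphs | no |
| [10] | diameter | selected graphs | no |
| [12] | diameter | all networks, only the global objective smooth | no |
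| Ours | $\rho$, up to $\Lambda$ | all networks, all objectives smooth | yes |

Upper bounds for hierarchical and decentralized SGD appear in [1], [3], [4], and refinements that use the whole spectrum appear in [5], [6]. The standard lower bounds place alternate links of a chain-like function on two distant sets of nodes [7]–[11]. Tyurin and Richtárik [12] treat arbitrary latencies. They require only the global objective to be smooth, so two remote nodes can carry the entire problem. Tyurin [13] studies bandwidth constraints, which we do not model. For a central server with bounded divergence, Patel et al. [14] give zero-respecting lower bounds whose communication term is of order $\min\{\epsilon^2,L\Delta\}/\delta^2$. For equal clusters and $\epsilon\ge C\delta$, our bound raises this term to $L\Delta/\delta^2$.

Several of our ingredients come from earlier work.

- Randomly rotated non-convex chains are due to Carmon et al. [15], and the smooth selection of the current link is due to Arjevani et al. [16].
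- Our blockwise normalized chain follows the finite-sum instance described by Zhou [17], who attributes it to Peng et al.
- Tracking an average through its increments comes from [18], [19], and the almost-orthogonality argument is classical [23].
- Approximating the averaging projection by finite-range operators, after discarding a small set, is studied in coarse geometry [20].
- Noise graphs were used to separate vertex expansion from spectral relaxations in [21], and our use of Markov's polynomial inequality follows [24].

The new parts are the duality between averaging and bounded secret shares, its use in an optimization lower bound, and the matching algorithm.

## 3 System Model and Problem Formulation

Consider $m\ge2$ edge servers. Cluster $i$ has $n_i\ge1$ devices and weight $w_i=n_i/n$, where $n=\sum_in_i$. Its objective $f_i:\mathbb R^d\to\mathbb R$ is the average of its device objectives, and the global objective is $F=\sum_iw_if_i$. We write $w(U)=\sum_{i\in U}w_i$.

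The backhaul is a known connected graph with positive link latencies. Let $\operatorname{dist}(i,j)$ be the least latency of a path from $i$ to $j$, and let $\operatorname{diam}$ be its maximum. With unit latencies, time counts backhaul rounds.

An *algorithm* has a finite list of events $(i,\tau)$, ordered by time $\tau\ge0$. At such an event, server $i$ chooses a point $x$ and obtains $f_i(x)$ and $\nabla f_i(x)$. The point may be any measurable function of a shared random seed and of the answers at earlier events $(j,\tau')$ with $\tau'+\operatorname{dist}(i,j)\le\tau$. At the deadline, each server forms an output under the same rule, and the seed selects one output $\hat x$. Thus message sizes are unrestricted and local computation is free. Corollary 2 adds the device uplink.

The *optimal latency* $\mathcal T^*$ is the infimum of the deadlines at which an algorithm guarantees $\mathbb E\|\nabla F(\hat x)\|^2\le\delta^2$ under the assumptions of Section 5.1. Its event list must not depend on $d$. We put $N=L\Delta/\delta^2$. The letters $c,C$ denote positive absolute constants.

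For a family $s=(s_1,\dots,s_m)$ of scalars or vectors, let $\bar s=\sum_iw_is_i$ and $\|s\|_w^2=\sum_iw_i\|s_i\|^2$. Matrices carry the induced operator norm, which is the same for scalar and vector families. Define $(J_Us)_i=\sum_{j\in U}w_js_j$ for $i\in U$ and $(J_Us)_i=0$ otherwise, and let $J=J_{[m]}$.

A real matrix $M$ has *range* $r$ if $M_{ij}=0$ whenever $\operatorname{dist}(i,j)>r$. The servers can apply such a matrix in time $r$. For $\beta\ge0$, define

$$
r(\beta)=\min\{r\ge0:\ \|M-J\|^2\le\beta\text{ for some }M\text{ of range }r\},\qquad
\rho(\beta_0)=\sup_{\beta\ge\beta_0}\beta\,r(\beta).
$$

We call $r(\beta)$ the *averaging radius*. For each of the finitely many distances, the best error is the value of a semidefinite program. The system is *symmetric* if the permutations that preserve weights and distances act transitively on the servers.

## 4 Learning Algorithm Design

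Waiting for every cluster at every step costs the diameter. MR-GT instead lets a well-connected core update the model frequently and gives lighter, more remote clusters longer delays.

### 4.1 Algorithm Description

We use two facts, both proved in Appendix A.

**Lemma 1 (Elementary bounds).** *Let $0\le\beta<1$.*

*(a) If $w(A)w(B)>\beta$, then $r(\beta)\ge\operatorname{dist}(A,B)$. In particular, $r(\beta)=\operatorname{diam}$ for $\beta<n^{-2}$.*

*(b) If $w(U)\ge1-\beta$, then $r(\beta)\le\max_{i,j\in U}\operatorname{dist}(i,j)$.*

*(c) With equal weights, unit latencies and $\beta>0$, a symmetric mixing matrix with spectral gap $1-\zeta$ gives $r(\beta)\le\lceil(1-\zeta)^{-1/2}\log(2/\sqrt\beta)\rceil$.*

**Lemma 2 (Fast averaging on a core).** *Let $0\le\beta\le1/100$. There is a set $U$ with $w(U)\ge1-10\beta$ such that, for every $U'\subseteq U$ and every integer $a\ge1$, some matrix $A$ of range $a\,r(\beta)$ satisfies $\|A-J_{U'}\|\le4(4\beta)^{a/2}$. In a symmetric system one can take $U=[m]$.*

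**Cores.** Let $\beta_-=c_1\delta^2/\epsilon^2$, where $c_1\le1/100$ is a small absolute constant. One step of the algorithm lasts $h=100\rho(\beta_-)$. Let $K$ be the least positive integer with $2^Kh\ge r(\beta_-)$. Set $\beta_k=2^{-k}/100$ for $1\le k<K$, and $\beta_K=\beta_-$.

For $k<K$ we have $\beta_k>\beta_-$, since otherwise $r(\beta_-)\le\rho(\beta_-)/\beta_-\le2^kh$. It follows that

$$
r(\beta_k)\le2^kh,\qquad \beta_k\le2^{1-k}/100\qquad(1\le k\le K). \tag{2}
$$

Apply Lemma 2 to each $\beta_k$, and let $U_k$ be the intersection of the resulting sets with indices $k,\dots,K$. Then

$$
U_1\subseteq\dots\subseteq U_K,\qquad w(U_k)\ge1-2^{-k-1},\qquad w(U_K)\ge1-10\beta_- .
$$

The *shells* $V_1=U_1$ and $V_k=U_k\setminus U_{k-1}$ satisfy $w(V_k)\le2^{1-k}$. Let $A^k_a$ be the matrices that Lemma 2 provides for $U_k$. By (2), $\|A^k_a-J_{U_k}\|\le4\cdot2^{-ka/2}$.

**Trackers.** For a sequence of families $s_t$ that vanishes for $t\le0$, write $\partial s_t=s_t-s_{t-1}$ and define

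$$
(\mathcal A_ks)_t=\sum_{u\ge0}A^k_{4+\lfloor u/2^k\rfloor}\,\partial s_{t-u}. \tag{3}
$$

This estimates $J_{U_k}s_t$, with older increments averaged more accurately.

**Forecasts.** Each server $i\in U_1$ keeps a vector $z_{t,i}$. We set $z_{t,i}=0$ if $t\le0$ or $i\notin U_1$. A server $i\in V_k$ uses the model estimate $\tilde x_t=(\mathcal A_kz)_{t,i}$ and the delay $D=D_k=12\cdot2^k$ to form

$$
p^k_{t,i}=\nabla f_i(2\tilde x_{t-D}-\tilde x_{t-2D})+\big[\nabla f_i(\tilde x_{t-D})-\nabla f_i(2\tilde x_{t-2D}-\tilde x_{t-3D})\big]-\nabla f_i(0). \tag{4}
$$

We set $p^k_{t,i}=0$ for $i\notin V_k$. The first term is the gradient at an extrapolated model. The bracket is the error that the same extrapolation made $D$ steps earlier.

> **Algorithm 1: MR-GT**
>
> 1. Compute $g^0=A^K_{a_0}(\nabla f_i(0))_{i\in[m]}$, where $a_0=1+2\lceil K^{-1}\log_2N\rceil$.
> 2. For $t=0,\dots,T-1$, each server $i\in U_1$ sets
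> $$y_{t,i}=g^0_i+\sum_{k=1}^K(\mathcal A_kp^k)_{t,i},\qquad z_{t+1,i}=z_{t,i}-\eta\,y_{t,i}.$$
> 3. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and $i\in U_1$ with probability proportional to $w_i$. Output $(\mathcal A_1z)_{t,i}$.

### 4.2 Runtime Analysis of MR-GT

The matrix applied to $\partial s_{t-u}$ in (3) has range $(4\cdot2^k+u)h$. Hence $(\mathcal A_ks)_t$ is available $D_k/3$ steps after $s_t$. The query points in (4) are therefore known by step $t-2D_k/3$, and $p^k_t$ is not needed before step $t-D_k/3$. So the algorithm respects the latencies.

The start-up takes time $a_0r(\beta_-)$, which is at most $5r(\beta_-)$ if $N\le2^K$. If $N>2^K$, then $r(\beta_-)K^{-1}\log_2N\le h\,2^KK^{-1}\log_2N\le2hN$. The total time is thus at most

$$
C\big[r(\beta_-)+\rho(\beta_-)(N+T)\big]. \tag{5}
$$

### 4.3 Relation to Prior Algorithms

If the matrices in (3) are replaced by the powers $H^u$ of a mixing matrix, the estimate obeys $\hat s_t=H\hat s_{t-1}+\partial s_t$. This is the recursion behind gradient tracking [18], [19]. MR-GT replaces these powers by the best matrices of each range and runs one tracker per distance scale.

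## 5 Convergence Analysis and Optimality

### 5.1 Assumptions

**Assumption 1 (Smoothness).** Every device objective has an $L$-Lipschitz gradient.

**Assumption 2 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 3 (Inter-cluster divergence).** For all $x$, $\sum_iw_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\epsilon^2$.

These correspond to Assumptions 1, 3 and 6 of [1]. We assume throughout that $0<\delta\le\epsilon$ and $N\ge8$. The value $\epsilon=\infty$ is allowed and gives $\beta_\pm=0$. The upper bound needs no condition on the divergence inside a cluster, and the lower bound holds even when that divergence is zero.

### 5.2 Update Rule for MR-GT

Set $y_{t,i}=0$ outside $U_1$. The virtual model $x_t=\bar z_t$ satisfies $x_{t+1}=x_t-\eta\bar y_t$. For the analysis, we freeze $z_t=z_T$ for $t\ge T$ and keep the definitions (3) and (4) for all $t$.

For a sequence of families, let $\|s\|_*^2=\sum_{t\in\mathbb Z}\|s_t\|_w^2$. For a sequence of single vectors, the same notation uses the Euclidean norm. Since $J_{U_k}s_t=\sum_{u\ge0}J_{U_k}\partial s_{t-u}$, the triangle inequality gives

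$$
\|\mathcal A_ks-J_{U_k}s\|_*\le2^k\sum_{a\ge4}4\cdot2^{-ka/2}\,\|\partial s\|_*\le C2^{-k}\|\partial s\|_*. \tag{6}
$$

The shell objective $G_k=\sum_{i\in V_k}w_if_i$ is $2^{1-k}L$-smooth. Define its extrapolation error and its forecast error by

$$
v^k_t=\nabla G_k(x_t)-\nabla G_k(2x_{t-D_k}-x_{t-2D_k}),\qquad e^k_t=v^k_t-v^k_{t-D_k}.
$$

Let $K'$ be the number of nonempty shells.

### 5.3 Convergence Results

Adding the forecast errors by the triangle inequality would lose a factor $K'$. The next lemma loses much less.

**Lemma 3 (Bounded forecast error).** $\big\|\sum_ke^k\big\|_*\le C\sqrt{\log(2K')}\,L\|\partial x\|_*$.

*Proof.* See Appendix B. ∎

**Theorem 1 (Latency of MR-GT).** *Let Assumptions 1–3 hold, with $\delta\le\epsilon$ and $N\ge8$. On every backhaul, MR-GT with $\eta=c/(L\sqrt{\log(2K')})$ and $T=\lceil CN\sqrt{\log(2K')}\rceil$ achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\delta^2/2$. Consequently,*

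$$
\mathcal T^*\le C\big[r(\beta_-)+\Lambda\,\rho(\beta_-)N\big].
$$

*In a symmetric system, $\Lambda$ can be replaced by 1.*

*Proof.* Let $g_t$ be the family that equals $w(U_K)\nabla F(x_t)$ on $U_1$ and zero elsewhere. Put

$$
P^2=\sum_{t=0}^{T-1}\|\nabla F(x_t)\|^2,\qquad Y^2=\sum_{t=0}^{T-1}\|y_t\|_w^2,\qquad E^2=\sum_{t=0}^{T-1}\|y_t-g_t\|_w^2 .
$$

Then $Y\le P+E$ and $\|\partial x\|_*\le\|\partial z\|_*=\eta Y$.

*Tracking error.* Let $\hat p^k$ be given by (4) with $x$ in place of $\tilde x$. The family $J_{U_k}z_t$ equals $x_t$ on $U_k$, so (6) and smoothness give

$$
\|p^k-\hat p^k\|_*\le C2^{-k}L\eta Y,\qquad\|\partial\hat p^k\|_*\le7L\eta Y .
$$

Hence $\|\partial p^k\|_*\le CL\eta Y$, and a second use of (6) gives

$$
\|\mathcal A_kp^k-J_{U_k}\hat p^k\|_*\le C2^{-k}L\eta Y. \tag{7}
$$

On $U_k$, the family $J_{U_k}\hat p^k_t$ equals $\nabla G_k(x_t)-\nabla G_k(0)-e^k_t$.

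*Bias.* The initial gradients have $w$-norm at most $\epsilon+\sqrt{2L\Delta}$, and $\|A^K_{a_0}-J_{U_K}\|\le8\sqrt{\beta_-}/N$. So on $U_K$, $g^0$ differs from $\sum_k\nabla G_k(0)$ by at most $C\epsilon\sqrt{\beta_-}$ in $w$-norm. By Cauchy–Schwarz,

$$
\Big\|\sum_k\nabla G_k-w(U_K)\nabla F\Big\|=\Big\|\sum_{i\notin U_K}w_i(\nabla f_i-\nabla F)\Big\|\le\epsilon\sqrt{10\beta_-}.
$$

These two errors total at most $b=C\sqrt{c_1}\,\delta$. If $\epsilon=\infty$, both vanish, because $U_K=[m]$ and $A^K_{a_0}=J$.

Combining this with (7) and Lemma 3, and taking the constant in $\eta$ small, we obtain $L\eta\le1/10$ and

$$
E\le C\sqrt{\log(2K')}\,L\eta Y+b\sqrt T\le Y/10+b\sqrt T .
$$

*Descent.* Since $w(U_1)w(U_K)\ge1/2$, smoothness of $F$ gives

$$
\Delta/\eta\ge P^2/2-PE-Y^2/20 .
$$

If $P\ge10b\sqrt T$, then $E\le2P/9$ and $Y\le11P/9$, so the right side is at least $P^2/5$. In either case,

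$$
P^2/T\le5\Delta/(\eta T)+100b^2,\qquad Y^2\le C(P^2+Tb^2).
$$

By (6), the output has mean squared distance at most $C\eta^2Y^2/T$ from $x_t$. Therefore $\mathbb E\|\nabla F(\hat x)\|^2\le C(\Delta/(\eta T)+b^2)$. This is at most $\delta^2/2$ for small $c_1$ and the stated $T$.

*Number of shells.* For $k<K$ we have $\beta_k>\beta_-$ and $r(\beta_k)\le2^kh<\operatorname{diam}$. By Lemma 1(a), the latter forces $\beta_k\ge n^{-2}$. Hence $K\le C\log(2+\min\{n,\epsilon/\delta\})$. In a symmetric system every core is $[m]$, so $K'=1$. Now apply (5). ∎

The lower bound rests on a converse to fast averaging: if averaging needs a long range, then a direction can be hidden from every small ball.

**Lemma 4 (Bounded secret shares).** *Let $0<\beta\le1$ and $R=r(\beta)/2>0$. There are vectors $u_1,\dots,u_m\in\mathbb R^m$ such that, for every $i$,*

$$
\|\bar u\|=1,\qquad\|u_i\|\le\frac C\beta,\qquad\sum_jw_j\|u_j\|^2\le\frac C\beta,\qquad\|P_i\bar u\|\le\frac1{16},
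$$

*where $P_i$ is the orthogonal projection onto $\operatorname{span}\{u_j:\operatorname{dist}(i,j)<R\}$.*

*Proof.* See Appendix C. ∎

The second bound will control smoothness and the third will control divergence. We now chain $S$ independent copies of these shares. Embed them in $\mathbb R^{d_0}$, let $O_1,\dots,O_S$ be orthogonal matrices, and write $x=(x^1,\dots,x^S)$ with $x^s\in\mathbb R^{d_0}$. Define $q_0=1$ and

$$
q_s=\frac{\langle O_s\bar u,x^s\rangle}{\sqrt{1+\|x^s\|^2}},\qquad q_{s,i}=\frac{\langle O_su_i,x^s\rangle}{\sqrt{1+\|x^s\|^2}} .
$$

Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Set $\omega_s=1-\chi\big(\sum_{s'\ge s}(8q_{s'}-1)_+^2\big)$ and

$$
f_i(x)=\tfrac12\|x\|^2-\sum_{s=1}^S\chi(q_{s-1})\big[1+q_s+\omega_s\,(q_{s,i}-q_s)\big]. \tag{8}
$$

**Lemma 5 (Properties of the chain).** *There is an absolute constant $c_0>0$ such that the functions (8) satisfy the following.*

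*(a) Each $f_i$ is $(C/\beta)$-smooth, $\sum_iw_i\|\nabla f_i-\nabla F\|^2\le C/\beta$, and $F(0)-\inf F\le2S$.*

*(b) If $q_S<1/2$, then $\|\nabla F(x)\|\ge c_0$.*

*(c) For each $l\in[S]$ there is a smooth function $f_i^{(l)}$, determined by $O_1,\dots,O_{l-1}$ and $O_lu_i$, that equals $f_i$ on the open set $\Omega_l=\{x:q_s<1/8\text{ for all }s\ge l\}$.*

*Proof.* See Appendix D. ∎

**Theorem 2 (Lower bound on every backhaul).** *Let $\delta\le\epsilon$, $N\ge8$ and $\beta_+=C_1\delta^2/\epsilon^2$, where $C_1$ is a large absolute constant. Under Assumptions 1–3, for every backhaul and all cluster sizes,*

$$
\mathcal T^*\ge c\big[r(\beta_+)+\rho(\beta_+)N\big].
$$

*Against an algorithm with $Q$ events, dimension $O(N(m+\log(N(Q+1))))$ suffices.*

*Proof.* Fix $\beta\ge\beta_+$ with $\beta>0$ and $r(\beta)>0$, and take $R$ and the shares from Lemma 4. We show that $\mathcal T^*\ge cR(1+\beta N)$. The theorem then follows by taking the supremum over $\beta$, using Lemma 1(a) if $\beta_+=0$.

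*Scaling.* Give every device of cluster $i$ the function $(g^2/\lambda)f_i(\lambda x/g)$, where $g=2\delta/c_0$ and $\lambda=c\beta L$. Let $S=\lfloor\lambda\Delta/(2g^2)\rfloor=\lfloor c'\beta N\rfloor$, and suppose for now that $S\ge1$. By Lemma 5(a), Assumptions 1–3 hold when $c$ is small and $C_1$ is large. We describe points in the unscaled coordinates.

*A censored run.* Draw the $O_s$ independently from the Haar measure, and consider an algorithm whose deadline is less than $SR$. Call the time interval $[(l-1)R,lR)$ phase $l$. In the *censored run*, each query of server $j$ in phase $l$ is answered using $f_j^{(l)}$.

Consider a query or output of server $i$ in phase $l$ of this run. Answers from earlier phases involve only $O_1,\dots,O_{l-1}$. By the triangle inequality, an answer given to server $j$ in phase $l$ can influence the point only if $\operatorname{dist}(i,j)<R$. So the point is determined by the seed, by $O_1,\dots,O_{l-1}$, and by the vectors $O_lu_j$ with $\operatorname{dist}(i,j)<R$.

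Condition on these data. The vector $O_lP_i\bar u$ has norm at most $1/16$. The vector $O_l(I-P_i)\bar u$ is uniform on a centered sphere of radius at most 1, in a subspace of dimension at least $d_0-m$. For $s>l$, the vector $O_s\bar u$ is uniform on the unit sphere. The spherical cap bound gives

$$
\Pr[q_s\ge1/8]\le e^{-(d_0-m)/512}\qquad(s\ge l).
$$

Choose $d_0=m+\lceil512\log(2S(Q+m))\rceil$. With probability at least $1/2$, every query and output of every phase $l$ then lies in $\Omega_l$.

On this event, Lemma 5(c) and induction over the events show that the true run equals the censored run. Every output then has $q_S<1/8$, so its scaled gradient norm is at least $2\delta$ by Lemma 5(b). Hence some fixed choice of rotations gives $\mathbb E\|\nabla F(\hat x)\|^2\ge2\delta^2$, and $\mathcal T^*\ge SR$.

*A single link.* To cover $S=0$, take $f_i(x)=\frac L2\|x\|^2-4\delta\langle O_1u_i,x\rangle$. The initial gap is $8\delta^2/L\le\Delta$, and Assumptions 1 and 3 hold. If the deadline is less than $R$, the same conditioning shows that, with probability at least $1/2$, all outputs satisfy $\langle O_1\bar u,x\rangle\le\|x\|/8$. At such points, $\|\nabla F(x)\|=\|Lx-4\delta O_1\bar u\|\ge2\delta$. Thus $\mathcal T^*\ge R\max\{1,S\}\ge cR(1+\beta N)$. ∎

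Theorems 1 and 2 prove (1). Replacing $\delta$ by $\sqrt{c_1/C_1}\,\delta$ turns $\beta_+$ into $\beta_-$. So MR-GT reaches accuracy $\delta$ within $O(\Lambda)$ times the latency that any algorithm needs for a constant fraction of $\delta$. When $\epsilon=\infty$, no rescaling is needed.

**Corollary 1 (Symmetric systems).** *Let the system be symmetric and $N\ge8$. If $C\delta\le\epsilon\le\sqrt{L\Delta}$, then $\mathcal T^*=\Theta(r(1/100)\,N)$. If $\epsilon=\infty$, then $\mathcal T^*=\Theta(\operatorname{diam}+r(1/100)\,N)$.*

*Proof.* Lemma 2 gives $r(16\cdot25^{-a})\le a\,r(1/100)$ for all $a\ge1$. Hence $\rho(\beta_0)=\Theta(r(1/100))$ for every $\beta_0\le1/100$. If $\epsilon^2\le L\Delta$, then $r(\beta_-)\le\rho(\beta_-)/\beta_-\le C\rho(\beta_-)N$. If $\epsilon=\infty$, then $r(\beta_\pm)=\operatorname{diam}$. ∎

**Corollary 2 (Both tiers).** *Suppose that queries are made at devices, that an upload to the edge server takes time $\tau_{\rm up}$, and that downloads are free. If $N\ge8$, $\epsilon\ge C\delta$ and $\max_iw_i\le2/3$, then (1) holds with $\rho(\beta_\pm)+\tau_{\rm up}$ in place of $\rho(\beta_\pm)$.*

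*Proof.* For the upper bound, lengthen each step to $h+\tau_{\rm up}$ and add one upload to the start-up. The schedule of Section 4.2 leaves $D_k/3$ steps for each later upload.

For the lower bound, recall that the devices of a cluster are identical in our hard instances. An answer in cluster $j$ needs time $\tau_{\rm up}+\operatorname{dist}(i,j)$ to affect cluster $i\ne j$, so Theorem 2 applies with this larger metric. The clusters can be split into two sets with weights in $[1/3,2/3]$. By Lemma 1(a), the new averaging radius at $\beta=1/5$ is therefore at least $\tau_{\rm up}$. ∎

### 5.4 Comparison of Network Parameters

Lemma 1 determines the order of $\rho$ on common topologies. Table 2 shows that the diameter and the spectral gap can each overestimate it by a polynomial factor.

**Table 2.** Orders of magnitude for equal clusters, unit latencies and lazy Metropolis weights.

| Backhaul | Diameter | $(1-\zeta)^{-1/2}$ | $\rho(0)$ |
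|---|---|---|---|
| Ring | $m$ | $m$ | $m$ |
| Square torus | $\sqrt m$ | $\sqrt m$ | $\sqrt m$ |
| Hypercube | $\log m$ | $\sqrt{\log m}$ | $\sqrt{\log m}$ |
| Bounded-degree expander | $\log m$ | $1$ | $1$ |
| Complete binary tree | $\log m$ | $\sqrt m$ | $\log m$ |
| Clique with a path of $\sqrt m$ servers attached | $\sqrt m$ | $\Omega(\sqrt m)$ | $1$ |

In these examples, the lower bounds on $\rho$ come from two distant sets $A$ and $B$. The classical construction on such sets yields a latency of order $N\min\{w(A),w(B)\}\operatorname{dist}(A,B)$. One might therefore expect the best pair of sets to determine the latency in general. It does not.

**Theorem 3 (Distant sets are not enough).** *For every integer $D\ge2$, there is a backhaul with equal clusters and link latencies in $\{1,D\}$ such that $r(1/16)=D$, while*

$$
\min\{w(A),w(B)\}\operatorname{dist}(A,B)\le1\quad\text{for all nonempty }A,B .
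$$

*On this backhaul, $\mathcal T^*\ge cDN$ whenever $\epsilon\ge C\delta$ and $N\ge8$.*

*Proof.* See Appendix E. ∎

### 5.5 Discussions

**Remark 1 (Comparison with CE-FedAvg).** Even without gradient noise or intra-cluster divergence, Theorem 1 of [1] needs order $N\epsilon/((1-\zeta)\delta)$ gossip steps to certify accuracy $\delta\le\epsilon$. On a ring of equal clusters this is $m^2N\epsilon/\delta$. By Corollary 1, the optimal number of rounds is $\Theta(mN)$ for $C\delta\le\epsilon\le\sqrt{L\Delta}$.

**Remark 2 (Effect of cluster-level data distribution).** The guarantee for CE-FedAvg improves steadily as $\epsilon$ decreases, but the optimal latency does not. On a symmetric system it is flat, up to constants, throughout $C\delta\le\epsilon\le\sqrt{L\Delta}$.

On other systems, a smaller $\epsilon$ helps by allowing remote clusters of total weight about $\delta^2/\epsilon^2$ to be ignored. For example, attach a path of $\ell$ servers to a clique, with equal clusters and $\sqrt m\le\ell\le m/2$. Lemma 1 gives $\rho(\beta_0)\le1$ for $\beta_0\ge\ell/m$, and $\rho(\beta_0)=\Theta(\ell^2/m)$ for $\beta_0\le\ell/(8m)$.

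**Remark 3 (Edge versus cloud).** A cloud that relays between any two servers in time $\tau_{\rm cl}$ corresponds to the constant metric $\tau_{\rm cl}$. If $\max_iw_i\le2/3$ and $C\delta\le\epsilon\le\sqrt{L\Delta}$, its optimal latency is $\Theta(\tau_{\rm cl}N)$. Up to the factors in (1), edge cooperation is then faster exactly when the backhaul's $\rho$ is smaller than $\tau_{\rm cl}$.

**Remark 4 (Scope).** The output of MR-GT is a Lipschitz function of the errors in its finitely many gradient queries. Large enough mini-batches therefore give the same latency under noise of bounded variance. We do not charge for this computation or for message size. Charging for them preserves the lower bound, but the upper bound need not survive. We also make no claim for $\delta>\epsilon$, where Assumption 3 still allows an individual cluster to be badly wrong.

## 6 Conclusion

For smooth non-convex objectives and targets no larger than the inter-cluster divergence, we have shown that the averaging radius governs the propagation latency of CFEL on every backhaul. A primal solution of its semidefinite program gives a fast algorithm, and duality gives secret shares that delay every algorithm. It remains open whether the factor $\sqrt{\log\log n}$ is needed on asymmetric systems, and how the answer changes when bandwidth and computation are also charged.

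## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) If $M$ has range less than $\operatorname{dist}(A,B)$, its $A\times B$ block vanishes. The corresponding block of $J$ has norm $\sqrt{w(A)w(B)}$. For the last claim, take two servers at distance $\operatorname{diam}$.

(b) Take $M=J_U/w(U)$. Both $M$ and $J$ are rank-one orthogonal projections, and the sine of the angle between their images is $\sqrt{1-w(U)}$. Hence

$$
\|J_U/w(U)-J\|=\sqrt{1-w(U)}. \tag{9}
$$

(c) Let $H$ be the mixing matrix. If $\zeta=0$, take $M=H$. Otherwise, as in [8], take $M=T_a(H/\zeta)/T_a(1/\zeta)$, where $T_a$ is the Chebyshev polynomial of degree $a$. This matrix has range $a$, and $\|M-J\|\le1/T_a(1/\zeta)\le2e^{-a\sqrt{1-\zeta}}$. ∎

*Proof of Lemma 2.* Let $M$ attain $r(\beta)$. Averaging $M$ with its adjoint for the $w$-inner product preserves the range and the error bound, so we may assume that $M$ is self-adjoint. By Weyl's inequality, its top eigenvalue $\lambda$ is at least $0.9$, and all other eigenvalues have modulus at most $\sqrt\beta$.

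Let $\phi$ be a unit top eigenvector with $\bar\phi\ge0$. From $\lambda(I-J)\phi=(I-J)(M-J)\phi$ we get $1-\bar\phi^2\le\beta/\lambda^2$. Hence

$$
\|\phi-\mathbf 1\|_w^2=2(1-\bar\phi)\le2.5\beta .
$$

By Markov's inequality, $U=\{i:\phi_i\ge1/2\}$ has weight at least $1-10\beta$.

Given $U'\subseteq U$, let $\Gamma$ be diagonal with entries $1/\phi_i$ on $U'$ and zero elsewhere. Then $\|\Gamma\|\le2$ and $\Gamma\phi\phi^*\Gamma=J_{U'}$, where $\phi\phi^*$ is the projection onto $\phi$. So $A=\Gamma(M/\lambda)^a\Gamma$ has range $a\,r(\beta)$ and error at most $4(\sqrt\beta/\lambda)^a\le4(4\beta)^{a/2}$.

In a symmetric system, also average $M$ over the symmetry group. Then $\mathbf 1$ is an eigenvector with eigenvalue at least $0.9$, so $\phi=\mathbf 1$. ∎

## Appendix B: Proof of Lemma 3

Put $X=L\|\partial x\|_*$. All sequences below have finite support. By smoothness,

$$
\|v^k_t\|\le2^{1-k}L\,\|x_t-2x_{t-D_k}+x_{t-2D_k}\| .
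$$

This second difference is obtained from $\partial x$ by a Fourier multiplier of modulus $|1-e^{\mathrm i\theta D_k}|^2/|1-e^{\mathrm i\theta}|$, where $0<|\theta|\le\pi$. Multiplied by $2^{1-k}=24/D_k$, the modulus is at most $C\min\{D_k|\theta|,(D_k|\theta|)^{-1}\}$. The $D_k$ are geometric, so the squares of these bounds have a sum that is bounded uniformly in $\theta$. Parseval's identity gives

$$
\sum_k\|v^k\|_*^2\le CX^2,\qquad\text{and hence}\qquad\sum_k\|e^k\|_*^2\le CX^2. \tag{10}
$$

Smoothness also gives $\|\partial e^k\|_*\le C2^{-k}X$. For $j<k$, shifting the summation index yields

$$
\Big|\sum_t\langle e^j_t,e^k_t\rangle\Big|=\Big|\sum_t\langle v^j_t,e^k_t-e^k_{t+D_j}\rangle\Big|\le D_j\|v^j\|_*\|\partial e^k\|_*\le C2^{j-k}X\|v^j\|_*. \tag{11}
$$

Expand $\|\sum_ke^k\|_*^2$ and let $a=\lceil\log_2K'\rceil$. By (10), the pairs with $|j-k|\le a$ contribute at most $C(2a+1)X^2$. At most $K'$ of the $v^j$ are nonzero, so by (11) and (10) the remaining pairs contribute at most

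$$
C2^{-a}X\sum_j\|v^j\|_*\le C2^{-a}\sqrt{K'}\,X^2\le CX^2 .
$$

Adding the two contributions proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Let $\kappa=1/16$, and let $\alpha>0$ be a small absolute constant. Call a linear functional $b$ on $\mathbb R^m$ *local* if it involves only coordinates in one ball $\{j:\operatorname{dist}(i,j)<R\}$. Associate with it the quadratic form

$$
Q_b(s)=(b(s)-\bar s)^2-(1-\kappa^2)\bar s^2,
$$

which we identify with its symmetric matrix. Consider the compact convex set

$$
\mathcal K=\Big\{\Sigma\succeq0:\ \Sigma_{ii}\le1\text{ for all }i,\ \ \sum_iw_i\Sigma_{ii}\le\beta\Big\}.
$$

We claim that some $\Sigma\in\mathcal K$ satisfies $\operatorname{tr}(Q_b\Sigma)\ge\alpha^4\beta^2$ for all local $b$.

*The claim implies the lemma.* Write $\Sigma$ as the Gram matrix of vectors $u_i\in\mathbb R^m$. Minimizing over the functionals on the ball around $i$ gives

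$$
\kappa^2\|\bar u\|^2-\|P_i\bar u\|^2\ge\alpha^4\beta^2 .
$$

Thus $\|P_i\bar u\|\le\kappa\|\bar u\|$ and $\|\bar u\|\ge\alpha^2\beta$. Dividing all the vectors by $\|\bar u\|$ gives the four stated properties.

*Proof of the claim.* Suppose that it fails. By compactness, there are finitely many local $b_k$ with $\max_{\mathcal K}\min_k\operatorname{tr}(Q_{b_k}\Sigma)<\alpha^4\beta^2$. The minimax theorem gives a probability vector $\nu$ such that $Q=\sum_k\nu_kQ_{b_k}$ satisfies $\max_{\mathcal K}\operatorname{tr}(Q\Sigma)<\alpha^4\beta^2$.

The matrix $\beta I/2$ is strictly feasible, so semidefinite duality gives $\lambda_i,\mu\ge0$ with

$$
Q(s)\le\sum_i(\lambda_i+\mu w_i)s_i^2\quad\text{for all }s,\qquad\sum_i\lambda_i+\mu\beta<\alpha^4\beta^2 .
$$

The set $U=\{i:\lambda_i\le\alpha^2\beta w_i\}$ has weight at least $1-\alpha^2\beta$. For $s$ supported on $U$,

$$
\sum_k\nu_k(b_k(s)-\bar s)^2\le(1-\kappa^2)\bar s^2+2\alpha^2\beta\|s\|_w^2. \tag{12}
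$$

Define $B:L^2(w)\to L^2(\nu)$ by $(Bs)_k=b_k(\mathbf 1_Us)$, and let $\phi=\mathbf 1_U/\sqrt{w(U)}$. If $s\perp\phi$, then $\mathbf 1_Us$ has mean zero, so (12) gives $\|Bs\|\le\alpha\sqrt{2\beta}\,\|s\|_w$. Applying (12) to $\phi$ gives, for small $\alpha$,

$$
\|B\phi\|\ge\sqrt{w(U)}\,\big(1-\sqrt{1-\kappa^2}\big)-\alpha\sqrt2\ge\kappa^2/4 .
$$

Hence $M=B^*B/\|B\phi\|^2$ satisfies $\|M-\phi\phi^*\|\le C\alpha\sqrt\beta$. By (9), $\|\phi\phi^*-J\|\le\alpha\sqrt\beta$. So $\|M-J\|^2\le\beta$ for small $\alpha$.

However, $M_{ij}\ne0$ requires that $i$ and $j$ occur in a common local functional, which forces $\operatorname{dist}(i,j)<2R=r(\beta)$. This contradicts the minimality of $r(\beta)$. ∎

## Appendix D: Proof of Lemma 5

Since $\sum_iw_iq_{s,i}=q_s$, we have

$$
F=\tfrac12\|x\|^2-\sum_s\chi(q_{s-1})(1+q_s),\qquad f_i-F=-\sum_s\chi(q_{s-1})\,\omega_s\,(q_{s,i}-q_s).
$$

(a) The map $z\mapsto z/\sqrt{1+\|z\|^2}$ and its first two derivatives are bounded by absolute constants, and different $q_s$ depend on different blocks. As a function of $q\in[-1,1]^S$, the sum in $F$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. By the chain rule, $F$ is $C$-smooth. Also $F(0)=-1$ and $F\ge-2S$.

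The function $\Xi_s=\sum_{s'\ge s}(8q_{s'}-1)_+^2$ has a 128-Lipschitz gradient in $q$, and $\|\nabla_q\Xi_s\|^2=256\,\Xi_s$. The derivatives of $\chi$ vanish beyond $1/2$. Hence the gate $\chi(q_{s-1})\omega_s$, its gradient and the Lipschitz constant of its gradient are all bounded independently of $S$.

On the closed support of this gate, $q_{s-1}\ge1/4$ and $\Xi_s\le1/2$. The latter implies $q_{s'}<1/4$ for all $s'\ge s$. So the supports of the gates are pairwise disjoint, and near any point at most one term of $f_i-F$ is nonzero. The gradient of $f_i-F$ is therefore bounded by $C\|u_i-\bar u\|$ and is $C\|u_i-\bar u\|$-Lipschitz. Lemma 4 now gives (a).

(b) Let $s$ be the first index with $q_s<1/2$, and put $e=O_s\bar u$ and $z=x^s$. Since $\chi(q_{s-1})=1$,

$$
\nabla_{x^s}F=z-a\left(\frac{e}{(1+\|z\|^2)^{1/2}}-\frac{\langle e,z\rangle z}{(1+\|z\|^2)^{3/2}}\right).
$$

Here $a=1+\chi'(q_s)(1+q_{s+1})\in[1,C]$ if $s<S$, and $a=1$ if $s=S$.

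This vector can vanish only if $z=te$ with $t(1+t^2)^{3/2}=a$. But then $q_s\le1/2$ means $t\le1/\sqrt3$, so the left side is at most $8/9$, which is impossible. The norm of the vector is a continuous function of $(a,\langle e,z\rangle,\|z\|)$ and tends to infinity with $\|z\|$. By compactness, it has an absolute positive lower bound on $\{q_s\le1/2\}$.

(c) On $\Omega_l$, the terms of (8) with $s>l$ vanish, $\omega_l=1$, and indices $s'\ge l$ contribute nothing to any $\Xi_s$. So $f_i$ agrees there with

$$
f_i^{(l)}=\tfrac12\|x\|^2-\sum_{s<l}\chi(q_{s-1})\big[1+q_s+\omega_s^{(l)}(q_{s,i}-q_s)\big]-\chi(q_{l-1})(1+q_{l,i}),
$$

where $\omega_s^{(l)}=1-\chi\big(\sum_{s\le s'<l}(8q_{s'}-1)_+^2\big)$. This function has a Lipschitz gradient and involves only $O_1,\dots,O_{l-1}$ and $O_lu_i$. ∎

## Appendix E: Proof of Theorem 3

*A polynomial.* Let $\varrho=1-1/(4D^2)$, and choose $k_0$ with $\varrho^{k_0}\le1-\varrho$. Every point of $[0,1]$ is within $1-\varrho$ of one of $\varrho,\dots,\varrho^{k_0}$. For a polynomial $P$ of degree less than $D$, Markov's inequality gives $\|P'\|_\infty\le2D^2\|P\|_\infty$ on $[0,1]$. Hence $|P(1)|\le2\max_{1\le k\le k_0}|P(\varrho^k)|$.

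By the Hahn–Banach theorem, there are numbers $\gamma_k$ with $\sum_k|\gamma_k|\le2$ and $P(1)=\sum_k\gamma_kP(\varrho^k)$ for all such $P$. Taking monomials shows that $\psi(s)=1-\sum_{k=1}^{k_0}\gamma_ks^k$ satisfies

$$
\psi(0)=1,\qquad\psi(\varrho^t)=0\quad(t=0,\dots,D-1).
$$

*The backhaul.* Give the servers labels $\xi_i\in\{\pm1\}^b$, using each label equally often. Let $a=2D^{8D^2}$. Join each pair of distinct servers independently by a link of latency 1, with probability

$$
\Pi_{ij}=\frac am\prod_{l=1}^b(1+\varrho\,\xi_{i,l}\xi_{j,l}).
$$

Join every other pair by a link of latency $D$. We choose $b$ large first, and then $m$ large. We use the same formula to define $\Pi_{ii}$.

*Large sets are adjacent.* Borell's reverse hypercontractive inequality [22] states that, for $\varrho$-correlated uniform points $\xi,\xi'$ of the cube and nonnegative functions $f,g$,

$$
\mathbb E\,f(\xi)g(\xi')\ge\|f\|_{1-\varrho}\,\|g\|_{1-\varrho}.
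$$

Let $A,B$ be disjoint sets of weight at least $1/D$, and let $f,g$ be their densities within each label class. These functions take values in $[0,1]$, so both norms are at least $D^{-4D^2}$. The expected number of unit links between $A$ and $B$ is thus at least $2m$.

A union bound shows that all such pairs are joined by a unit link with probability at least $1-4^me^{-2m}$. Since all distances are at most $D$, this gives the displayed inequality of the theorem.

*Averaging is slow.* Let $Z_{ij}=\psi(\langle\xi_i,\xi_j\rangle/b)$. Entrywise powers of a correlation matrix are positive semidefinite with trace $m$, so $Z$ has trace norm at most $3m$. By the law of large numbers and $\psi(0)=1$, we have $\operatorname{tr}(ZJ)\ge0.9m$ for large $b$.

The expected number of paths of $t$ unit links from $i$ to $j$ is at most

$$
(\Pi^t)_{ij}=\frac{a^t}{m}\prod_{l=1}^b(1+\varrho^t\xi_{i,l}\xi_{j,l}).
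$$

Let $\Theta_t$ be the average of $b$ independent signs of mean $\varrho^t$. Since $Z_{ii}=\psi(1)=0$,

$$
\mathbb E\sum_{\operatorname{dist}(i,j)<D}|Z_{ij}|\le m\sum_{t=1}^{D-1}a^t\,\mathbb E|\psi(\Theta_t)| .
$$

Because $\psi(\varrho^t)=0$, the right side is at most $m/40$ for large $b$. So with probability at least $3/4$, these entries have total modulus at most $m/10$. Fix a backhaul with this property and the previous one, and let $Z'$ be $Z$ with these entries set to zero.

Then $Z'$ has trace norm at most $3.1m$, and $\operatorname{tr}(Z'J)\ge0.8m$. Every $M$ of range less than $D$ has $\operatorname{tr}(Z'M)=0$, and therefore $\|M-J\|\ge0.8/3.1>1/4$. Thus $r(1/16)=D$, and the latency bound follows from Theorem 2. ∎
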